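# Bundle structures in combinatorial auctions: a classification of approximability

Claude

*Autonomous unpublished manuscript*

We consider auctions in which assets come in arbitrary numbers of copies, bids are restricted to a list of permitted bundles, and every bidder wins at most one bid. We classify the approximability of winner determination for every class of such lists that is closed under deleting assets and bundles, provided that a bundle holds a bounded number of copies of each asset. Two kinds of submatrices separate three cases. Either the problem has a deterministic polynomial time approximation scheme, or it has a quasi-polynomial scheme but no polynomial one unless FPT = W[1], or it is APX-hard. The second case does not occur when bundles are sets. The first case is exactly the one in which a natural linear relaxation becomes exact as single bids become negligible. In that case we also obtain a (1 − ε)-approximate mechanism that is truthful in expectation and runs in expected polynomial time.

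**Keywords:** combinatorial auctions, XOR-bids, approximation schemes, linear relaxation, forbidden submatrices

**AMS subject classification:** 91B26, 90C27, 68W25

## 1. Introduction

The designer of an electronic market decides on which bundles participants may bid. A rich list lets them express their preferences, but it can make the choice of winners intractable. Rothkopf, Pekeč and Harstad [22] therefore asked which lists are computationally manageable.

Van Hoesel and Müller [12] pointed out that the answer changes when a bidder may win only one of his bids. Bundles of two assets, otherwise a matching problem, then become NP-hard. Single assets and identical assets remain easy. Intervals of ordered assets, which they left open, are APX-hard by a result of Spieksma [23]. These examples call for a criterion that tells which bundle structures survive the one-bid-per-bidder rule.

This paper gives such a criterion for approximation schemes. It allows arbitrary supplies and prices. It covers every class of structures that is closed under deleting assets and bundles and has a bound on the number of copies of an asset in a bundle. When bundles are sets, and assuming P ≠ NP, there is a single obstruction: arbitrarily many independent copies of the three bundles {x}, {x, y}, {y}. When a bundle may hold several copies of an asset, a second obstruction appears and produces a case of intermediate complexity.

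The criterion also settles, without complexity assumptions, when linear programming is asymptotically exact. On the tractable side it yields near-optimal mechanisms that are truthful in expectation.

## 2. Auctions with permitted bundles

Suppose that the auctioneer can sell x and y either separately or together. This is a yes-or-no decision. If all bids of a bidder may win, many such decisions can be taken one at a time. Under the one-bid-per-bidder rule they are linked, in the way that clauses link the variables of a formula. Many independent decisions therefore make an auction hard.

Our main task is the converse. A structure with few independent decisions can have arbitrarily many assets, overlapping in complicated ways, with supplies of all magnitudes. We show that at every order of magnitude of the supply, the overlaps in a fractional solution are caused by few of its bids. For scarce assets these bids can be discarded. For ample assets they give rise to so few different constraints that random rounding respects them.

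Section 3 defines the problem, states the classification and reviews the literature. It then gives the negative results and the structural lemma. Section 4 contains the linear relaxation, the algorithms and the mechanism.

## 3. Packing problems with a given bundle structure

A *bundle matrix* $A$ has a row for each of $m$ assets and a column for each permitted bundle. Its entries lie in $\{0,\dots,\Delta\}$ and give the number of copies of the asset in the bundle. An instance consists of $A$, a nonnegative integer supply $u_r$ for every asset $r$, and $N$ bids. A bid $e$ names a bidder, a bundle and a rational price $p_e\ge0$. We write $a_{re}$ for the number of copies of $r$ that $e$ requests, and $p_{\max}$ for the highest price.

A *packing* is a set $X$ of bids, at most one from each bidder, with $\sum_{e\in X}a_{re}\le u_r$ for all $r$. Its value is $p(X)=\sum_{e\in X}p_e$. The *packing problem* asks for a packing of maximum value OPT. An *approximation scheme* finds, for every fixed $\varepsilon>0$, a packing of value at least $(1-\varepsilon)\mathrm{OPT}$.

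Matrices are taken up to the order of their rows and columns. A class of matrices is *hereditary* if it is closed under deleting rows and columns. These operations amount to giving an asset unlimited supply and to receiving no bid on a bundle.

A *conflict* is a submatrix of one of the forms

$$\begin{pmatrix}\alpha&\beta\end{pmatrix}\quad(0<\alpha<\beta),\qquad\qquad \begin{pmatrix}\alpha&\beta&0\\0&\gamma&\delta\end{pmatrix}\quad(\alpha,\beta,\gamma,\delta>0).$$

Conflicts are *independent* if the rows of each vanish on the columns of all the others, so that together they form a block diagonal submatrix. Let $\kappa(A)$ be the largest number of independent conflicts.

A set of $t$ columns is *shattered* if there are values $\alpha<\beta$ such that every vector in $\{\alpha,\beta\}^t$ occurs as a row on these columns. Let $d(A)$ be the largest size of a shattered set.

**Theorem 1.** Fix $\Delta$, and let $\mathcal C$ be a hereditary class of matrices with entries in $\{0,\dots,\Delta\}$. Consider the packing problem for matrices in $\mathcal C$.

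(a) If $\kappa$ is unbounded on $\mathcal C$, the problem is APX-hard.

(b) If $\kappa$ is bounded and $d$ is unbounded, it has a deterministic quasi-polynomial time approximation scheme. It has no polynomial time scheme unless FPT = W[1].

(c) If both are bounded, it has a deterministic polynomial time approximation scheme.

The negative statements are theorems 2 and 3, and the positive ones are corollary 1. If $3k$ columns are shattered with $\alpha=0$, then $\kappa(A)\ge k$. Hence case (b) does not occur for $\Delta=1$. The class of all matrices with entries 1 and 2 belongs to case (b).

### 3.1. Related work

Most positive results concern a particular structure. Rothkopf et al. [22] treat several structures without the one-bid-per-bidder rule, and Gottlob and Greco [10] treat instances of bounded hypertree width. If the rows are indicator vectors of a *laminar* family, meaning that any two of its sets are disjoint or nested, our problem is a flow problem; see Budish et al. [3]. A fixed number of arbitrary rows admits an approximation scheme [8], also in combination with matching or matroid intersection constraints [6]. Lassota and Ligthart [16] study exact algorithms for matching with a few additional rows. Linear relaxations are known to be nearly exact when there are few assets and many small bids [24], or when all supplies are large compared with $\log m$ [21]. Case (c) requires neither condition.

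For 0–1 matrices with unit supplies, bounded $\kappa$ implies that the intersection graph of the bundles has no large induced union of three-vertex paths. Lozin and Mosca [19] and Lozin [18] cover the independent sets of such graphs by polynomially many induced disjoint unions of cliques. Galby et al. [9] give a full proof and combine it with bipartite matching. The same combination solves our problem exactly for unit supplies. This is the closest earlier result, and section 3.4 shows that exact solvability does not extend to general supplies unless P = NP. A dichotomy that restricts the bids of each bidder, instead of the common list, is known for rainbow matchings [13].

Several of our tools are borrowed. The reduction in theorem 2 follows Spieksma [23]. Codes were used to create gaps in parameterized reductions in [15]. Rounding along short alternating paths is due to Arora, Frieze and Kaplan [1]. Repeated halving, combined with a count of the rows of small support, comes from work on geometric covering [5,25]. Enumerating the most valuable bids is standard [8]. The sources for the mechanism are named in section 4.3.

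### 3.2. The case of many conflicts

**Theorem 2.** In case (a) the packing problem is APX-hard, even with unit prices and at most two bids per bidder.

*Proof.* There are finitely many conflict matrices with entries at most $\Delta$. So for one of them, $\mathcal C$ contains the block diagonal matrix with $n$ copies of it, for every $n$.

For a block of the first form, take the supply $\max(2\alpha,\beta)$, let $a=c$ be the first bundle, and let $b$ be the second. For a block of the second form, take the supplies $\max(\alpha,\beta)$ and $\max(\gamma,\delta)$, and call the bundles $a,b,c$ in order. In both cases a bid on $a$ and a bid on $c$ can win together. A bid on $b$ can win alone, but not together with either of the others.

MAX 2-SAT is APX-hard when every variable occurs at most three times [2]. After eliminating variables that occur with one sign only, and renaming literals, every variable occurs once negatively and once or twice positively. Give each variable a block. Associate its negative occurrence with $b$ and its positive occurrences with $a$ and $c$. Each clause becomes a bidder who offers 1 for the bundles of its literals. A set of bidders can win together if and only if their clauses can be satisfied together. □

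### 3.3. The case of large shattered sets

**Theorem 3.** In case (b), no polynomial time algorithm guarantees a fraction greater than $1-1/(4\Delta)$ of the optimum, unless FPT = W[1].

*Proof.* One pair $\alpha<\beta$ shatters arbitrarily large sets, and $\alpha>0$ because $\kappa$ is bounded. Hence $\mathcal C$ contains every $\{\alpha,\beta\}$-matrix with distinct rows. Equal rows in the construction below may be merged.

We reduce from the W[1]-hard problem of finding a clique of size $k\ge2$ in a graph with $n$ vertices. Let $q$ be the least prime with $q\ge\max(4k,n^{1/k})$. Identify the vertices with distinct polynomials of degree less than $k$ over $\mathbb F_q$. There are bidders $i=1,\dots,4k$. Bidder $i$ offers 1 for each of the bundles $(i,s)$ with $s\in\mathbb F_q^k$.

Call a word $w\in(\mathbb F_q^2)^{4k}$ *close* if there are adjacent vertices $f,f'$ with $w_i=(f(i),f'(i))$ for more than $3k$ indices $i$. Create an asset $(j,j',w)$ for all $1\le j<j'\le k$ and every word $w$ that is not close. Its supply is $k\alpha+3k\beta$. Bundle $(i,s)$ contains $\beta$ copies of it if $(s_j,s_{j'})=w_i$, and $\alpha$ copies otherwise. There are at most $k^2q^{8k}$ assets, so the construction takes time $g(k)n^{O(1)}$ for a computable function $g$.

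If $f_1,\dots,f_k$ form a clique, give bidder $i$ the bundle with $s=(f_1(i),\dots,f_k(i))$. For each asset at most $3k$ bidders request $\beta$ copies. This is a packing of value $4k$.

Conversely, suppose that more than $(k\alpha+3k\beta)/\beta$ bidders win. Let $s^i$ be the vector of winner $i$, and choose $s^i$ arbitrarily for the other bidders. For every $j<j'$ the word $(s^i_j,s^i_{j'})_i$ is close, since otherwise every winner would request $\beta$ copies of the corresponding asset. For fixed $j$, at most one vertex agrees with $(s^i_j)_i$ in more than $3k$ places, since two such polynomials would agree in more than $2k$ places. Thus each $j$ determines one vertex, and these $k$ vertices are pairwise adjacent.

Without a clique the optimum is therefore at most $4k(\alpha+3\beta)/(4\beta)\le 4k(1-1/(4\Delta))$. □

### 3.4. The case of few conflicts

We begin with an example. Let the bundles be intervals of ordered assets, each containing at least one of $h$ distinguished positions. Independent conflicts yield equally many intervals, each with an asset that belongs to none of the others. Among three intervals with a common position, one is covered by the other two. Hence $\kappa\le2h$, and for fixed $h$ we are in case (c).

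The problem is strongly NP-hard already for $h=1$. Given an instance of three-dimensional matching on three copies of $\{1,\dots,n\}$, take assets $\pm1,\dots,\pm n$, and give $j$ and $-j$ the supply $n+1-j$ each. For every triple $(i,v,w)$, bidder $i$ offers $v+w$ for the assets in $[-v,w]$. A packing has value $n(n+1)$ exactly when everything is sold, that is, when its triples form a perfect matching. Thus (c) cannot in general be improved to an exact polynomial algorithm or a fully polynomial scheme, unless P = NP.

The next lemma gives the structure used by our algorithm. In a multiset of bids, copies count as different elements. The *support* of row $r$ is the set of elements $e$ with $a_{re}>0$.

**Lemma 1.** Let $\kappa(A)\le k$ and $b\ge1$. Let $X$ be a multiset of bids, and let $R$ be a set of rows whose supports in $X$ have size at most $b$. One can find in polynomial time a set $Z\subseteq X$ with $|Z|\le15kb$ such that, on $X\setminus Z$, every row of $R$ is constant on its support and the supports form a laminar family.

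*Proof.* In the matrix with rows $R$ and columns $X$, greedily choose a maximal family of conflicts with pairwise disjoint sets of elements. Let $t$ be its size. Draw an arc from one member to another if a row of the first is nonzero on an element of the second.

Every out-degree is at most $2b$. Every subgraph of the underlying graph therefore has a vertex of degree at most $4b$, so there are at least $t/(4b+1)$ pairwise nonadjacent members. These are independent conflicts of $A$. They use distinct assets and bundles, because a conflict has no zero row or column. Hence $t\le k(4b+1)$.

Let $Z$ consist of the elements of all $t$ conflicts. By maximality no conflict remains on $X\setminus Z$. The absence of the first form makes rows constant on their supports. The absence of the second makes the supports laminar. □

We also need Natarajan's lemma [20]. Consider a matrix with entries in $\{0,\dots,\Delta\}$ and $z\ge1$ columns. Let $D$ be the largest number of columns for which one can choose two distinct values per column so that all $2^D$ combinations occur in rows. Then the matrix has at most $((\Delta+1)^2z)^D$ distinct rows. There are at most $\Delta^2$ pairs of values. So if $d(A)\le d$, the number of distinct rows of $A$ on any $z$ columns is at most

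$$\Pi(z)=\big((\Delta+1)^2z\big)^{\Delta^2d}.$$

## 4. Formulation and rounding

Let LP be the maximum of $\sum_e p_ey_e$ over all $y\ge0$ satisfying

$$\sum_e a_{re}y_e\le u_r\qquad\text{for every asset } r,\tag{1}$$

$$\sum_{e:\,a_{re}=\alpha}y_e\le\lfloor u_r/\alpha\rfloor\qquad\text{for every asset } r \text{ and } \alpha=1,\dots,\Delta,\tag{2}$$

$$\sum_{e\text{ a bid of }i}y_e\le1\qquad\text{for every bidder } i.\tag{3}$$

The integer solutions are the packings. For $\Delta=1$, (2) repeats (1), and we have the relaxation of [12] with general supplies.

### 4.1. Rounding a fractional solution

An *$h$-fold packing* is a multiset of bids whose multiplicity vector, divided by $h$, satisfies (1)–(3). Throughout this subsection $k\ge\max(1,\kappa(A))$ and $d\ge d(A)$.

**Lemma 2.** There is a threshold $L_0$ with the following property. Given integers $L\ge L_0$ and $h\ge1$ and a $2h$-fold packing $X$, one can find an $h$-fold packing $Y\subseteq X$ with

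$$2p(Y)\ge(1-3/L)\,p(X)-30kL^4p_{\max}.$$

The algorithm is deterministic and polynomial in the instance size, $|X|$, $\log h$ and $\log L$. The threshold can be chosen to depend only on $\Delta,k,d$. Alternatively, one can take $L_0=c\log(2m)$, where $c$ depends only on $\Delta$.

*Proof.* In this proof the right-hand sides of (1)–(3) are multiplied by $h$. Call an asset *scarce* if $hu_r\le L^4$, and *ample* otherwise.

*Step 1: scarce assets and bidders.* The support of a scarce row has at most $2L^4$ elements. Apply lemma 1 to these rows and discard the resulting set of at most $30kL^4$ elements. The remaining supports are laminar.

Process these supports in order of increasing size. Within each, pair elements that are still unpaired until at most one is left. This gives a matching in which every support has at most one element that is not paired inside it. Construct a second matching in the same way for the sets of elements belonging to the individual bidders.

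The union of the two matchings consists of paths and even cycles. Divide each of these into consecutive stretches of $L$ elements and one shorter remainder. Discard a cheapest element from every full stretch. This loses at most $p(X)/L$ and leaves bipartite components with at most $3L$ elements each. The set $X'$ of remaining elements satisfies

$$p(X')\ge(1-1/L)\,p(X)-30kL^4p_{\max}.\tag{4}$$

Independently for each component, select nothing with probability $1/L$, and otherwise select one of its two colour classes uniformly. For a single vertex one class is empty. Let $Y_0$ be the selected set. Every element of $X'$ belongs to $Y_0$ with probability $(1-1/L)/2$.

The set $Y_0$ contains no pair of either matching. It therefore contains at most $\lceil |S|/2\rceil$ elements of every set $S$ used to construct them. For a bidder, $|S|\le2h$, so (3) holds. For a scarce row with constant value $\alpha$ on $S$, we have $|S|\le2h\lfloor u_r/\alpha\rfloor$. At most $h\lfloor u_r/\alpha\rfloor$ elements of $S$ are selected, so (1) and (2) hold for this row.

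*Step 2: ample assets.* For $b=L^4,2L^4,4L^4,\dots$, let $R_b$ be the set of rows with $b<hu_r\le2b$. Their supports have at most $4b$ elements. Apply lemma 1 to $R_b$ and $X'$ to obtain a set $Z_b$ of size at most $60kb$. These sets are not discarded.

For each $b$ we assign *tests* to every element $e\in X'$.

- If $e\in Z_b$, its tests are the inequalities (1) and (2) of all rows in $R_b$, with their left-hand sides restricted to $Z_b$.
- If $e\notin Z_b$, its tests are the full inequalities (1) and (2) of those rows in $R_b$ that are nonzero at $e$.

We omit tests whose left-hand side is identically zero on $X'$. Among tests of $e$ for this $b$ with the same left-hand side, we keep only a strongest one. Let $Y$ be the set of elements of $Y_0$ all of whose tests are satisfied by $Y_0$.

Then $Y$ is an $h$-fold packing. To see this, consider an inequality of a row $r\in R_b$. If $Y\setminus Z_b$ meets the support of $r$, the inequality holds even for $Y_0$. Otherwise only $Y\cap Z_b$ contributes to it. Either that set is empty, or the restricted inequality holds for $Y_0$.

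*Step 3: an element has few tests.* The rows have at most $\Pi(60kb)$ restrictions to $Z_b$. Now fix $e\notin Z_b$. Outside $Z_b$, the supports of the rows of $R_b$ that contain $e$ are nested. Such a row is thus determined on $X'$ by its restriction to $Z_b$, its value at $e$, and the size of its support outside $Z_b$. Every element therefore has at most

$$n_b=(\Delta+1)\min\{m,\;4b\Delta\,\Pi(60kb)\}$$

tests for the value $b$.

*Step 4: a test rarely fails.* Consider a test of $e$ for the value $b$, with right-hand side $t$. Its coefficients lie in $[0,\Delta]$ and sum to at most $2t$, because $X$ is a $2h$-fold packing. In particular $t>0$. Since $\lfloor x\rfloor\ge x/2$ for $x\ge1$, it follows that $t\ge b/(2\Delta)$.

Condition on $e\in Y_0$ and assume $L\ge4\Delta$. The component of $e$ contributes at most $3\Delta L\le t/(2L)$ to the left-hand side. Every other component $K$ contributes an independent random variable in $[0,w_K]$, where $w_K$ is the sum of its coefficients. The total mean of these variables is at most $(1-1/L)t$, and $\sum_Kw_K^2\le3\Delta L\cdot2t$. By Hoeffding's inequality, the test fails with conditional probability at most

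$$\exp\!\left(-\frac{2(t/2L)^2}{6\Delta Lt}\right)\le\exp\!\left(-\frac{b}{24\Delta^2L^3}\right).$$

Let $F_e$ be the total number of failed tests of $e$. Then

$$\mathbb E[F_e\mid e\in Y_0]\le\sum_{j\ge0}n_{2^jL^4}\exp\!\left(-\frac{2^jL}{24\Delta^2}\right).$$

Since $n_b$ is bounded by a polynomial in $b$, this sum is at most $1/L$ for all $L$ above a threshold depending only on $\Delta,k,d$. Since also $n_b\le(\Delta+1)m$, the same holds for $L\ge c\log(2m)$. We choose $L_0\ge4\Delta$ accordingly.

*Step 5: the value.* Put $\Psi=\sum_{e\in Y_0}p_e(1-F_e)$. Then $p(Y)\ge\Psi$ and $2\,\mathbb E\Psi\ge(1-1/L)^2p(X')$. Together with (4), this gives the claimed bound in expectation.

Suppose that the choices in some components have been fixed. The probability that $e$ is selected and a given test fails can be computed exactly by dynamic programming over the components, because all partial sums are integers between 0 and $\Delta|X|$. We can therefore fix the components one by one without decreasing the conditional expectation of $\Psi$. □

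**Theorem 4.** For every integer $L\ge\max(L_0,24)$, one can find in deterministic polynomial time a packing of value at least

$$(1-24/L)\,\mathrm{LP}-2000\,kL^4p_{\max}.$$

*Proof.* Let $y$ be an optimal fractional solution, and let $J$ be the least integer with $2^J\ge N$. Taking $\lfloor2^Jy_e\rfloor$ copies of each bid gives a $2^J$-fold packing $X_J$ with at most $2N^2$ elements. For $j=J-1,\dots,0$, obtain $X_j$ from $X_{j+1}$ by lemma 2, with $h=2^j$ and parameter $L_j=\lceil2^{j/5}L\rceil$.

Put $v_j=p(X_j)/2^j$. Then $v_J\ge\mathrm{LP}-p_{\max}$. Since $L_j^4\le16\cdot2^{4j/5}L^4$, we have

$$v_j\ge\left(1-\frac{3\cdot2^{-j/5}}{L}\right)v_{j+1}-240\cdot2^{-j/5}\,kL^4p_{\max}.$$

As $\sum_{j\ge0}2^{-j/5}<8$, the packing $X_0$ has value at least $(1-24/L)v_J-1920\,kL^4p_{\max}$. □

### 4.2. Approximation schemes and the quality of the relaxation

For a packing $G$, the *residual instance* arises by removing the bidders of $G$ and subtracting their bundles from the supplies. It has the same bundle matrix.

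**Corollary 1.** The packing problem has a deterministic polynomial time approximation scheme in case (c), and a quasi-polynomial one in case (b).

*Proof.* Let $0<\varepsilon<1$, and set

$$L=\lceil\max(L_0,24/\varepsilon)\rceil,\qquad T=\lceil2000\,kL^4/\varepsilon\rceil.\tag{5}$$

Enumerate all packings $G$ with at most $T$ bids. For each, delete from the residual instance every bid that is more expensive than some bid of $G$, and extend $G$ by theorem 4. Return the best result.

An optimal packing with at most $T$ bids is found directly. Otherwise let $G$ consist of the $T$ most expensive bids of an optimal packing. The remaining prices are at most $\mathrm{OPT}/T$, and the remaining relaxation has value at least $\mathrm{OPT}-p(G)$. We obtain at least

$$p(G)+(1-\varepsilon)(\mathrm{OPT}-p(G))-\varepsilon\,\mathrm{OPT}\ge(1-2\varepsilon)\mathrm{OPT}.$$

For fixed $\varepsilon$, the number $T$ is constant in case (c) and $O(\log^4(2m))$ in case (b). □

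This completes the proof of theorem 1.

Call the relaxation *asymptotically exact* on $\mathcal C$ if for every $\varepsilon>0$ there is a constant $C$ such that all instances satisfy $\mathrm{OPT}\ge(1-\varepsilon)\mathrm{LP}-Cp_{\max}$.

**Corollary 2.** For a class as in theorem 1, the relaxation (1)–(3) is asymptotically exact if and only if the class belongs to case (c). In that case

$$\mathrm{LP}-\mathrm{OPT}=O\big(\mathrm{LP}^{4/5}p_{\max}^{1/5}+p_{\max}\big).$$

*Proof.* In case (c), apply theorem 4 with $L=\lceil\max(L_0,24,(\mathrm{LP}/p_{\max})^{1/5})\rceil$.

In case (a), apply the construction of theorem 2 to $n$ disjoint copies of the unsatisfiable formula

$$(\bar x\vee v)(\bar x\vee\bar v)(\bar z\vee w)(\bar z\vee\bar w)(x\vee z).$$

Give every bid the fraction $1/2$. In each block this is the average of two selections that respect the supplies, so (1) and (2) hold. Hence $\mathrm{LP}=5n$, whereas $\mathrm{OPT}\le4n$ and $p_{\max}=1$.

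In case (b), take $0<\alpha<\beta$ as in theorem 3, and let $t>\Delta$. Take $n=\Delta t^2$ bundles, each with its own bidder offering 1. For every set of $t$ bundles create an asset with entry $\beta$ on this set, entry $\alpha$ elsewhere, and supply $\alpha t+1$. The vector $y_e=t/n$ satisfies (1)–(3) and has value $t$. Any set of at most $t$ bids has only entries $\beta$ in some row, and $\beta t>\alpha t+1$. Hence $\mathrm{OPT}\le(\alpha t+1)/\beta$. Now let $t$ grow. □

For $\Delta=1$ this has an economic reading. Given a packing and nonnegative asset prices, add the price of all unsold copies to the utility that the bidders forgo by not receiving a preferred option. By linear programming duality, the minimum of this sum over all packings and prices is $\mathrm{LP}-\mathrm{OPT}$. Thus bounded $\kappa$ is exactly the condition under which asset prices nearly clear every market whose individual bids are negligible.

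The identical assets of [12] may be requested in unbounded quantities. A fixed number of such assets can be added.

**Corollary 3.** In case (c), a polynomial time approximation scheme still exists when a fixed number $g$ of rows with arbitrary nonnegative integer entries is added to the matrices.

*Proof.* Solve the relaxation with only inequality (1) for the added rows, and let $y$ be the solution. For an added row $w$, sort the bundles by nonincreasing entry. Replace $w$ by the indicator rows of all prefixes $P$ of this order, with supplies $\lfloor y(P)\rfloor$. Here $y(P)$ is the total fraction of the bids on bundles in $P$. Since $w$ is a nonnegative combination of the prefix rows, every packing for the new rows uses at most as much of $w$ as $y$ does.

Remove the first unit of mass from $y$ in this order, or all mass if there is less. The resulting vector satisfies the new constraints and has lost at most $p_{\max}$.

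The prefix rows increase $\kappa$ by at most 1, since two nested rows cannot belong to different independent conflicts. They increase $d$ by at most 2. Indeed, the patterns that are low on the first column of a shattered set and high on the second must all come from old rows.

After doing this for all $g$ rows, theorem 4 gives a packing of value at least $(1-\varepsilon)\mathrm{LP}-Cp_{\max}$, with $C$ depending only on $\mathcal C$, $g$ and $\varepsilon$. The enumeration in corollary 1 completes the proof. □

### 4.3. Truthful bidding

Suppose now that the matrix, the supplies and the set of bidders are public. Every bidder privately knows a nonnegative integer value for each permitted bundle, and maximizes expected value minus expected payment. A mechanism is *truthful in expectation* if reporting these values is optimal whatever the others report.

**Theorem 5.** In case (c), for every fixed $\varepsilon>0$, there is a mechanism that is truthful in expectation, runs in expected polynomial time, and has expected welfare at least $(1-\varepsilon)\mathrm{OPT}$. Payments are nonnegative, and truthful bidders have nonnegative expected utility.

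The enumeration in corollary 1 depends on the reports. We replace it by a convex relaxation that does not, using the decomposition argument of Karlin, Mathieu and Nguyen [14]. We then follow Lavi and Swamy [17], and handle irrational optima by adaptive precision, as in [7]. Two known results are needed.

- A linear or concave quadratic function can be maximized to accuracy $2^{-j}$, in time polynomial in $j$ and the input size, over a convex body with a polynomial membership test and given inner and outer balls [11].
- Let $\mathcal F$ be a downward closed family of 0–1 vectors, and let $z\ge0$ be rational. Suppose that for every rational $p\ge0$ one can find in polynomial time an $x\in\mathcal F$ with $p\cdot x\ge p\cdot z$. Then $z$ can be written in polynomial time as a convex combination of members of $\mathcal F$ [4,17].

*Proof of theorem 5.* Let $\varepsilon<1/6$ be rational. We obtain the ratio $1-6\varepsilon$, which suffices. As bids we take all $N$ pairs of a bidder and a bundle that fits within the supplies. Let $T$ be as in (5).

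*The relaxation.* Introduce variables $x_e$ with $x_e^2=x_e$, and write $x_I=\prod_{e\in I}x_e$. Let $K$ be the set of linear functionals $\Lambda$ on the polynomials of degree at most $3T+1$ that have the following properties.

1. $\Lambda(1)=1$ and $0\le\Lambda(x_I)\le1$, with $\Lambda(x_I)=0$ whenever $I$ is not a packing.
2. $\Lambda(q^2)\ge0$ and $\Lambda(q^2x_G\,g)\ge0$ for every polynomial $q$ of degree at most $T$, every packing $G$ with $|G|\le T$, and every inequality $g\ge0$ of the residual relaxation of $G$, including nonnegativity.

As coordinates of $K$ we use the numbers $\Lambda(x_I)$ for the nonempty packings $I$ with $|I|\le3T+1$. The set $K$ is compact and convex. Membership reduces to checking bounds and polynomially many semidefiniteness conditions of polynomial size.

Evaluation at any packing belongs to $K$. The evaluations at packings of size at most $3T+1$ span a full-dimensional simplex with 0–1 vertices, because the inclusion matrix is triangular. This provides an inner ball whose radius has polynomial encoding length. Let $Q$ be the set of vectors $(\Lambda(x_e))_e$ with $\Lambda\in K$.

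We claim that for all $y\in Q$ and all prices $p\ge0$,

$$p\cdot y\le(1+3\varepsilon)\,\mathrm{OPT}(p).\tag{6}$$

Let $y$ come from $\Lambda$, and let $S$ be the set of bids with $p_e>\mathrm{OPT}(p)/T$. No packing contains $T$ bids of $S$. For a packing $G\subseteq S$, put

$$q_G=\sum_{G\subseteq I\subseteq S,\ I\text{ a packing}}(-1)^{|I\setminus G|}x_I .$$

This polynomial has degree at most $T$. On a packing $X$ it equals 1 if $X\cap S=G$, and 0 otherwise.

Two multilinear polynomials that agree on all packings have the same coefficient at every packing $I$, since packings are closed under taking subsets. They therefore have the same value under $\Lambda$. It follows that the numbers $\lambda_G=\Lambda(q_G)=\Lambda(q_G^2)$ are nonnegative and sum to 1. It also follows that $\Lambda(q_Gg)=\Lambda(q_G^2x_Gg)\ge0$ for every residual inequality $g\ge0$.

The number $\Lambda(q_Gx_e)$ equals $\lambda_G$ for $e\in G$. It is zero for $e\in S\setminus G$ and for the other bids of the bidders in $G$. If $\lambda_G=0$, it is zero for all $e$, by (3) and nonnegativity. Since $y_e=\sum_G\Lambda(q_Gx_e)$, the vector $y$ is a convex combination of vectors $\mathbf 1_G+y^G$, where $y^G$ is feasible for the residual relaxation and vanishes on $S$.

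Theorem 4, applied to the residual instance without $S$, gives

$$\mathrm{OPT}(p)-p(G)\ge(1-\varepsilon)\,p\cdot y^G-\varepsilon\,\mathrm{OPT}(p).$$

Hence $p(G)+p\cdot y^G\le\frac{1+\varepsilon}{1-\varepsilon}\mathrm{OPT}(p)$, which proves (6).

*The mechanism.* For reports $p$, let $y^*$ be the unique maximizer over $Q$ of

$$\Phi_p(y)=p\cdot y-\frac{\varepsilon}{N}\|y\|_2^2 .$$

Put $\rho=1-5\varepsilon$. The mechanism selects a random packing that contains each bid $e$ with probability exactly $\rho y_e^*$. Let $p^{-i}$ arise from $p$ by setting the prices of bidder $i$ to zero. His expected payment is

$$\rho\Big(\max_{y\in Q}\Phi_{p^{-i}}(y)-\Phi_{p^{-i}}(y^*)\Big)\ge0.$$

Let $v$ arise from $p$ by inserting his true values. His expected utility is $\rho\big(\Phi_v(y^*)-\max_Q\Phi_{p^{-i}}\big)$. A truthful report maximizes this expression and makes it nonnegative.

Since $Q$ contains every packing, $p\cdot y^*\ge\mathrm{OPT}-\varepsilon$. As OPT is an integer, the expected welfare is at least $\rho(1-\varepsilon)\mathrm{OPT}\ge(1-6\varepsilon)\mathrm{OPT}$.

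*Implementation.* For $y\in Q$ we have $\Phi_p(y^*)-\Phi_p(y)\ge(\varepsilon/N)\|y-y^*\|_2^2$. So $y^*$ and the expected payments can be computed to accuracy $2^{-j}$ in time polynomial in $j$ and the input size.

Compute a rational vector $z$ with $\varepsilon/(2N)\le z_e-y^*_e\le\varepsilon/N$ for all $e$. Every single bid is a packing, so (6) gives $p'\cdot z\le(1+4\varepsilon)\mathrm{OPT}(p')$ for all $p'\ge0$. Corollary 1 finds a packing of value at least $(1-\varepsilon)\mathrm{OPT}(p')\ge\rho\,p'\cdot z$. We can therefore write $\rho z$ as a convex combination of packings. Draw one of them, and retain each of its bids $e$ with probability $y_e^*/z_e$.

It remains to realize these probabilities and the expected payments exactly. For each such number $\xi$, use $\lfloor\xi+U\rfloor$ with $U$ uniform in $[0,1)$. Its expectation is $\xi$. After computing $\xi$ and revealing $U$ to accuracy $2^{-j}$, the outcome is undecided with probability $O(2^{-j})$. The expected running time is therefore polynomial. □

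## 5. Conclusions

We have determined which hereditary bundle structures with bounded quantities admit an approximation scheme when every bidder wins at most one bid, assuming FPT ≠ W[1]. The answer depends only on independent conflicts and shattered sets. The same condition decides whether the linear relaxation is asymptotically exact, and it suffices for near-optimal mechanisms that are truthful in expectation.

The enumeration in our schemes is far too large for practical use, although the rounding in theorem 4 needs no enumeration of packings. We have not determined which classes in case (c) can be solved exactly, nor classified structures in which many assets are requested in unbounded quantities. It also remains open whether case (c) admits a deterministic truthful approximation scheme.
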